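# One Distribution and Three Quantization Levels Determine Universal Equivalence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In multi-class classification with a quantizer, a label \(Y\in\{1,\dots,k\}\) is predicted from a finite-valued summary \(q(X)\) of the covariate. When \(q\) is learned with a surrogate loss \(\Phi\), quantizers are compared through their optimal risks \(R_\Phi(q)\), and we would like this comparison to agree with the one made by the loss of interest. Two losses are called *universally equivalent* if they order all quantizers in the same way under all distributions of \((X,Y)\).

For binary margin losses, Nguyen, Wainwright and Jordan [NWJ09] showed that universal equivalence amounts to an affine relation between the associated \(f\)-divergences. Theorem 4.1 of the report [Rep] states the multi-class version, \(f_\Phi(t)=af_\Psi(t)+b^Tt+c\) with \(a>0\), and proves necessity in one variable. Duchi, Khosravi and Ruan [DKR18] prove it for every \(k\), also with the prior held fixed. Zimmermann [Zim19] treats two-level splits for two classes and \(C^3\) Bayes risks with negative second derivative. Whitmeyer [Whi24] studies what rankings of suitably chosen experiments reveal about a decision problem with finitely many actions.

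In all these results, the class-conditional distributions may be designed to separate the two losses. The argument of [Rep] also uses an unbounded number of levels. In applications, the distribution is given, the number of levels is small, and one searches among likelihood ratio quantizers. The results above leave open whether inequivalent losses can be interchangeable in that situation, for example in one fixed Gaussian model.

The main goal of this paper is to show that they cannot. We prove three results, for every \(k\) and with no smoothness or strict convexity assumption on the losses.

1. Fix any one distribution whose posterior has a positive density on the simplex. If two losses order its **three-level likelihood ratio quantizers** alike, they are universally equivalent (Theorem 4.1).
2. For any one nonatomic distribution, the largest ranking error over three-level quantizers is comparable to the distance from an affine relation. The constants are **absolute**: they depend on neither \(k\), the distribution, nor the losses (Theorem 4.2).
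3. Three levels are optimal in the first result for every \(k\). We also determine exactly which losses agree on all two-level quantizers (§5).

## 2 Quantized risks under a fixed distribution

Fix a distribution \(P\) of \((X,Y)\) with priors \(\pi_c>0\) and class-conditional distributions \(P_c\). Let \(\eta(X)\) be the posterior vector, which lies in the simplex \(\Delta_k\), and let \(\mu\) be its law. Denote by \(K\) the convex hull of the support of \(\mu\), by \(C\) the cone generated by \(K\), and by \(V\) its linear span. We write \(\operatorname{ri}\) and \(\partial\) for relative interior and relative boundary. The *cell vector* of a measurable set \(A\) is
\[
u(A)=(\pi_1P_1(A),\dots,\pi_kP_k(A))=\mathbb E[\eta(X)1_A(X)]\in C .
\]

A loss \(\Phi=(\Phi_1,\dots,\Phi_k)\) consists of real functions of a decision \(\alpha\), which we assume to be bounded below. For \(u\in\mathbb R^k_+\), define
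\[
F_\Phi(u)=\sup_\alpha\Big\{-\sum_{c=1}^k u_c\Phi_c(\alpha)\Big\}.
\]
This function is finite, closed, convex and positively homogeneous. It is therefore continuous on \(\mathbb R^k_+\) [Roc70, Theorem 10.2].

An \(m\)-level quantizer has cells \(A_1,\dots,A_m\), some of which may be empty. Its optimal risk and its statistical information are
\[
R_\Phi(q)=-\sum_{j=1}^m F_\Phi(u(A_j)),\qquad I_\Phi(q)=\sum_{j=1}^m F_\Phi(u(A_j))-F_\Phi(\pi)\ge 0. \tag{1}
\]
As shown in [Rep, DKR18], \(I_\Phi(q)\) is the generalized \(f\)-divergence of the quantized distributions, with
\[
f_\Phi(t)=F_\Phi(\pi_1t_1,\dots,\pi_{k-1}t_{k-1},\pi_k)-F_\Phi(\pi).
\]
By homogeneity, \(f_\Phi-af_\Psi\) is affine exactly when \(F_\Phi-aF_\Psi\) is affine on \(\Delta_k\).

Under \(P\), only the values of \(F_\Phi\) on \(K\) matter. We call \(\Phi\) *informative* if \(F_\Phi\) is not affine on \(K\). A loss that is not informative gives every quantizer the same risk.

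The first lemma, proved in the appendix, describes the available cell vectors.

**Lemma 2.1.** *Let \(\rho\) be a nonzero finite measure on \(\Delta_k\), and let \(Q\) be the convex hull of its support. For \(z\in Q\), put*
\[
Z(\rho)=\Big\{\int \xi(x)\,x\,d\rho(x):0\le\xi\le1\Big\},\qquad \tau(z)=\max\{s\ge0: sz\in Z(\rho)\}.
\]

*(a) The barycenter of \(\rho\) lies in \(\operatorname{ri}Q\), and \(\tau\) is positive and continuous on \(\operatorname{ri}Q\).*

*(b) Suppose that \(\dim Q\ge1\) and that \(\rho\) vanishes on every hyperplane of the affine hull of \(Q\). Then \(\tau(z)\to0\) as \(z\) approaches \(\partial Q\). Moreover, for each \(z\in\operatorname{ri}Q\) there is a nonzero \(w\in\operatorname{span}Q\) such that \(\tau(z)z=\int_{w^Tx>0}x\,d\rho(x)\).*

When the law of \(X\) is nonatomic, we also use Lyapunov's theorem [Lya40]: a nonatomic finite-dimensional vector measure has compact convex range. It implies that, for any probability vector \((s_j)\), a set \(A\) can be partitioned into sets with cell vectors \(s_ju(A)\). Approximating \(\xi\) by simple functions then shows that the set of all cell vectors is \(Z(\mu)\).

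## 3 Likelihood ratio quantizers and Bregman divergences

**Definition.** An \(m\)-level *likelihood ratio quantizer* has the form
\[
q(x)=\arg\max_{1\le j\le m} w_j^T\eta(x),\qquad w_1,\dots,w_m\in\mathbb R^k,
\]
with ties resolved in favor of the smallest index.

These are the classical candidates for optimal quantization [Tsi93]. Indeed, given one decision for each level, sending \(x\) to the level of least conditional expected loss is such a rule.

**Definition.** The distribution \(P\) is *regular* if \(\mu\) has convex support of dimension at least one, and gives zero mass to every hyperplane of the affine hull of that support.

In particular, if \(\mu\) has a positive density on the open simplex, then \(P\) is regular and \(K=\Delta_k\).

From now on, \(F=F_\Phi\) and \(G=F_\Psi\) are regarded as functions on \(C\subset V\). Two quantizers are *reversed* if \(\Phi\) strictly prefers one and \(\Psi\) strictly prefers the other. If \(F\) is differentiable at \(y\in\operatorname{ri}K\), its Bregman divergence is
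\[
D_F(x,y)=F(x)-F(y)-\nabla F(y)^T(x-y)=F(x)-\nabla F(y)^Tx\ge0 .
\]

Let \(W\) be the open set of those \(w\in V\) for which \(w^Tx\) takes both signs on \(K\). For \(w\in W\) and a sign \(\sigma\), let \(K_\sigma(w)=\{x\in K:\sigma w^Tx\ge0\}\). Let \(y_\sigma(w)\) be the barycenter of \(\mu\) restricted to this set.

Bregman divergences are well known to measure the cost of merging cells; see [BMDG05]. The next proposition extracts them from ordinal comparisons.

**Proposition 3.1.** *Let \(P\) be regular, and suppose that no two three-level likelihood ratio quantizers are reversed. Fix \(w\in W\). Consider all signs \(\sigma\) for which \(F\) and \(G\) are differentiable at \(y_\sigma\), and all \(x\in\partial K_\sigma\). Then the vectors*
\[
\big(D_F(x,y_\sigma),\,D_G(x,y_\sigma)\big)
\]
*lie on a single line through the origin.*

**Proof.** Let \(q_w\) be the two-level quantizer given by the sign of \(w^T\eta\), with cell vectors \(u_+\) and \(u_-\). Call a quantizer *two-stage* if it is obtained from \(q_w\) by dividing one cell, say the one with sign \(\sigma\), according to the sign of \(v^T\eta\) for a nonzero \(v\in V\).

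Such a quantizer is the almost sure limit, as \(r\downarrow0\), of the likelihood ratio quantizers with weights \((\sigma w+rv,\ \sigma w-rv,\ 0)\). The cell vectors converge, and hence so do the risks. Strict inequalities persist under small perturbations, so no two two-stage quantizers are reversed.

The restriction of \(\mu\) to \(K_\sigma\) has support \(K_\sigma\), which has the same affine hull as \(K\). Apply Lemma 2.1 to this restriction. Fix \(x\in\partial K_\sigma\), and let \(z_\theta=(1-\theta)x+\theta y_\sigma\). The function \(\tau(z_\theta)\) is positive and continuous on \((0,1]\), and tends to zero with \(\theta\). Thus, for every small \(s>0\), there is \(\theta(s)\) with \(\tau(z_{\theta(s)})=s\), and \(\theta(s)\to0\) as \(s\to0\).

By Lemma 2.1(b), some two-stage quantizer \(q_{x,\sigma,s}\) has cell vectors
\[
sz_{\theta(s)},\qquad u_\sigma-sz_{\theta(s)},\qquad u_{-\sigma}.
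\]
Since \(\nabla F(u_\sigma)=\nabla F(y_\sigma)\), equation (1) gives
\[
I_\Phi(q_{x,\sigma,s})=I_\Phi(q_w)+sD_F(x,y_\sigma)+o(s), \tag{2}
\]
and likewise for \(\Psi\).

Suppose that \((x,\sigma)\) and \((x',\sigma')\) give linearly independent vectors \((d_1,d_2)\) and \((d_1',d_2')\). Use the mass \(s(d_1'+d_2')\) for the first and \(s(d_1+d_2)\) for the second. By (2), the \(\Phi\)-informations of the two quantizers differ by \(s(d_1d_2'-d_2d_1')+o(s)\). Their \(\Psi\)-informations differ by \(-s(d_1d_2'-d_2d_1')+o(s)\). They are reversed for small \(s\), a contradiction. \(\square\)

The line in Proposition 3.1 may depend on \(w\), and the proposition only concerns boundary points. The main work is to pass from this to one affine relation on all of \(K\).

## 4 Characterization from a single distribution

We can now state the main result.

**Theorem 4.1.** *Let \(P\) be one regular distribution, and let \(\Phi\) and \(\Psi\) be informative. The following are equivalent.*

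*(i) Under \(P\), no two three-level likelihood ratio quantizers are reversed.*

*(ii) There are \(a>0\) and \(b\in\mathbb R^k\) such that \(F_\Phi(x)=aF_\Psi(x)+b^Tx\) for all \(x\in K\).*

*(iii) The two losses order all quantizers identically under every distribution whose posteriors lie in \(K\).*

*If \(K=\Delta_k\), each condition is equivalent to universal equivalence, and to \(f_\Phi-af_\Psi\) being affine for some \(a>0\).*

The proof is in the appendix. It uses a geometric argument when \(\dim K\ge2\) and a maximum principle when \(\dim K=1\).

**Remark.** If the two orderings in (i) are identical, ties included, then informativeness need not be assumed. To see this, subtract a subgradient at \(\pi\), so that \(G\ge0\) and \(G(\pi)=0\). If \(\Psi\) is informative, then \(G(z)>0\) for some \(z\in\operatorname{ri}K\), and Lemma 2.1 gives a likelihood ratio quantizer with \(I_\Psi>0\). The same holds for \(\Phi\). So either both losses are informative or neither is, and in the second case (ii) is immediate.

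If all three-level quantizers may be compared, regularity can be dropped and the characterization becomes quantitative. Define
\[
\varepsilon=\sup\{R_\Phi(q)-R_\Phi(q'):\ q,q'\text{ three-level},\ R_\Psi(q)\le R_\Psi(q')\}.
\]
This is the most \(\Phi\)-risk that can be lost under \(P\) by letting \(\Psi\) choose between two such quantizers. We measure the error of an affine relation by
\[
e(a,b)=\sup_A\big|F_\Phi(u(A))-aF_\Psi(u(A))-b^Tu(A)\big|.
\]

**Theorem 4.2.** *Let the law of \(X\) be nonatomic. Then \(e(a,b)\ge\varepsilon/6\) for all \(a\ge0\) and \(b\in\mathbb R^k\), and*
\[
e(a,b)\le 810\,\varepsilon
\]
*for some \(a\ge0\) and \(b\in\mathbb R^k\).*

The proof, also in the appendix, rests on the theorem of Kalton and Roberts on nearly additive set functions [KR83]. We have not optimized the constant.

**Corollary 4.3.** *Let the law of \(X\) be nonatomic. Two losses order the three-level quantizers identically under \(P\) if and only if condition (ii) of Theorem 4.1 holds.*

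**Proof.** Sufficiency follows from (1). Conversely, identical orderings give \(\varepsilon=0\), so \(F(u)=aG(u)+b^Tu\) on \(Z(\mu)\) for some \(a\ge0\). By Lemma 2.1(a), homogeneity and continuity, this holds on \(K\). If \(a=0\), then \(F\) is affine on \(K\). Exchanging the losses shows that \(G\) is affine too, and we may take \(a=1\). \(\square\)

**Remark.** Some assumption on \(P\) is needed, since on a two-point space all losses with \(F_\Phi\) strictly convex on \(\Delta_k\) order the quantizers alike. We do not know whether convexity of the support can be removed from Theorem 4.1. The lower bound on the losses is used only to make \(F\) and \(G\) finite and continuous on \(K\). So all the results also apply to arbitrary finite convex \(f_\Phi\) and \(f_\Psi\) when \(K\) lies in the open simplex.

## 5 The 0-1 loss and two-level quantizers

**Example.** Let \(P_c=N(\theta_c,I)\) with affinely independent means, and fix any positive prior. Under each class, the \(k-1\) log-likelihood ratios form a nondegenerate Gaussian vector. Hence \(\mu\) has a positive density on the open simplex. For \(N(-1,1)\) against \(N(1,1)\), Theorem 4.1 says that the ranking of the partitions of the real line into at most three intervals determines \(f_\Phi\) up to a positive factor and an affine term.

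The 0-1 loss has \(F(u)=\max_cu_c-\sum_cu_c\), so Theorem 4.1 gives the following.

**Corollary 5.1.** *Fix any regular \(P\) with \(K=\Delta_k\). Let \(\Phi\) be an informative loss whose divergence is not of the form*
\[
f_\Phi(t)=a\max\{\pi_1t_1,\dots,\pi_{k-1}t_{k-1},\pi_k\}+b^Tt+c,\qquad a>0.
\]
*Then there are two three-level likelihood ratio quantizers of which \(\Phi\) strictly prefers the one with strictly larger probability of error under \(P\).*

The hinge loss of [LLW04] has the displayed form [Rep, §5]. The logistic loss does not, so it misranks likelihood ratio quantizers in every one of the Gaussian models above.

The next two examples show that three levels cannot be replaced by two in Theorem 4.1, for any \(k\).

**Example.** Let \(k=2\), let \(X\) be uniform on \([0,1]\), and let \(P(Y=1\mid X=x)=x\). Write \(z=\eta_1-\frac12\), and take the proper scoring rules with \(F=z^2\) and \(G=z^2+z^4\). For the threshold \(t\), put \(r=t(1-t)\in[0,\frac14]\). Then
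\[
I_\Phi=\frac r4,\qquad I_\Psi=\frac{5r-3r^2}{16}.
\]
Both are strictly increasing in \(r\). The two losses therefore order all two-level likelihood ratio quantizers alike, although they are not affinely related.

**Example.** Let \(k\ge3\) and let the prior be uniform. Take \(\Phi\) to be the 0-1 loss. Under \(\Psi\), one names a class to exclude and pays 1 if it is the true class, so \(G(u)=-\min_cu_c\). For a two-level quantizer with cell vectors \(u\) and \(\pi-u\),
\[
I_\Phi(q)=\max_cu_c-\min_cu_c=I_\Psi(q),
\]
whatever the \(P_c\) are. The losses are not affinely related, because \(G\) vanishes on the face \(\{u_k=0\}\), where \(F\) is not linear.

For arbitrary two-level quantizers, the last example illustrates the only possible obstruction.

**Proposition 5.2.** *Let the law of \(X\) be nonatomic. Two losses order all two-level quantizers identically under \(P\) if and only if \(F=aG+\psi\) on \(C\), where \(a>0\) and \(\psi:V\to\mathbb R\) satisfies*
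\[
\psi(sv)=s\psi(v),\qquad \psi(v+\pi)=\psi(v)+\psi(\pi)\qquad\text{for all } s\in\mathbb R,\ v\in V. \tag{3}
\]
*If \(\dim K\le 1\), or if \(F\) and \(G\) are differentiable at \(\pi\), then \(\psi\) is linear.*

## Appendix A

**Proof of Lemma 2.1.** The set \(Z(\rho)\) is convex and contains \(0\). It is compact by weak-star compactness of the set of admissible \(\xi\). Note that affine functions on \(\Delta_k\) are restrictions of linear functions.

(a) A linear function that is nonnegative on \(Q\) and vanishes at the barycenter must vanish on the support of \(\rho\), and hence on \(Q\). So the barycenter lies in \(\operatorname{ri}Q\).

The set \(\{z\in Q:\tau(z)>0\}\) is convex. It contains the barycenter of the restriction of \(\rho\) to any ball centered in the support. It is therefore dense in \(Q\), and so contains \(\operatorname{ri}Q\). Finally, \(1/\tau\) is the gauge of \(Z(\rho)\). It is convex, finite and positive on \(\operatorname{ri}Q\), and hence continuous there.

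(b) Suppose that \(z_n\to z\in\partial Q\) and \(\tau(z_n)\to s>0\). Then \(sz=\int\xi(x)x\,d\rho\) for some admissible \(\xi\). Choose a linear \(\ell\) that is nonnegative and not identically zero on \(Q\), with \(\ell(z)=0\). Then \(\int\xi\ell\,d\rho=0\), while \(\ell>0\) almost everywhere. Thus \(\xi=0\) almost everywhere, contradicting \(s>0\). Since \(\tau\) is bounded, this proves the first claim.

For \(z\in\operatorname{ri}Q\), the point \(\tau(z)z\) is on the boundary of \(Z(\rho)\) in \(\operatorname{span}Q\). It therefore maximizes \(w^Tu\) over \(Z(\rho)\) for some nonzero \(w\in\operatorname{span}Q\). Since \(\rho\{w^Tx=0\}=0\), the maximizing \(\xi\) equals \(1\{w^Tx>0\}\) almost everywhere. \(\square\)

For the main theorem we need one definition and three lemmas. In these lemmas, \(P\) is regular and condition (i) of Theorem 4.1 holds.

**Definition.** The functions \(F\) and \(G\) are *dependent* on a convex set if \(\alpha F+\beta G\) is affine there for some unit vector \((\alpha,\beta)\).

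**Lemma A.1.** *The set \(W_0\) of those \(w\in W\) for which \(F\) and \(G\) are differentiable at \(y_+(w)\) is dense in \(W\).*

**Proof.** The map \(v(w)=\int_{w^Tx>0}x\,d\mu\) is continuous on \(V\setminus\{0\}\) by dominated convergence. Fix a unit vector \(w\in W\), and put \(y=y_+(w)\in\operatorname{ri}K\). The vector \(v(w)\) maximizes \(w^Tu\) over \(Z(\mu)\), and the maximum is positive. Hence \(v(w)=\tau(y)y\).

Convex functions are differentiable almost everywhere, so we can choose \(y_n\to y\) in \(\operatorname{ri}K\) at which both \(F\) and \(G\) are differentiable. By Lemma 2.1, there are unit vectors \(w_n\in V\) with
\[
v(w_n)=\tau(y_n)y_n\to v(w).
\]
Any limit point \(w'\) of \((w_n)\) satisfies \(v(w')=v(w)\), so
\[
\int w^Tx\,\big(1\{w^Tx>0\}-1\{w'^Tx>0\}\big)\,d\mu=0 .
\]
The integrand is nonnegative. Hence \(w^Tx\) and \(w'^Tx\) have the same sign almost everywhere, and their product is nonnegative on the support \(K\). It follows that \(w'^Tx\) vanishes on \(w^\perp\cap\operatorname{ri}K\), a set that spans \(w^\perp\cap V\). Thus \(w'=w\). We conclude that \(w_n\to w\), and that \(w_n\in W_0\) for large \(n\). \(\square\)

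**Lemma A.2.** *If \(\dim K\ge2\), then \(F\) and \(G\) are dependent on \(K\).*

**Proof.** We show dependence on (a) every segment, (b) every \(K_+(w)\) with \(w\in W_0\), and (c) all of \(K\).

(a) Let \(x,x'\in\operatorname{ri}K\). Since \(\dim V\ge3\), some nonzero \(w\in V\) is orthogonal to both points, and necessarily \(w\in W\). Choose \(w_n\in W_0\) converging to \(w\).

The section \(K\cap w_n^\perp\) is contained in \(\partial K_+(w_n)\). By Proposition 3.1, \(\alpha_nF+\beta_nG\) is affine on this section for some unit vector \((\alpha_n,\beta_n)\). Moving \(x\) and \(x'\) in a fixed direction of the affine hull of \(K\) that is not orthogonal to \(w\), we obtain \(x_n,x_n'\in K\cap w_n^\perp\) converging to \(x,x'\). Passing to a convergent subsequence of the coefficients shows that \(F\) and \(G\) are dependent on \([x,x']\). A second limit of the same kind extends this to all \(x,x'\in K\).

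(b) Let \(w\in W_0\) and \(y=y_+(w)\). By Proposition 3.1, there is a unit vector \((\alpha,\beta)\) such that
\[
h=\alpha D_F(\cdot,y)+\beta D_G(\cdot,y)
\]
vanishes on \(\partial K_+(w)\). Fix \(x\in\partial K_+(w)\). We claim that \(h=0\) on \([y,x]\).

If \(D_F(x,y)=D_G(x,y)=0\), both divergences vanish on this segment by convexity and nonnegativity. Otherwise, use (a) to find a unit vector \((\alpha',\beta')\) such that \(\alpha'D_F(\cdot,y)+\beta'D_G(\cdot,y)\) is affine on the segment. Its value and derivative at \(y\) are zero, so it vanishes on the segment. Now \((\alpha,\beta)\) and \((\alpha',\beta')\) are both orthogonal to the nonzero vector \((D_F(x,y),D_G(x,y))\). They are therefore parallel, which proves the claim.

These segments cover \(K_+(w)\), so \(\alpha F+\beta G\) is affine on \(K_+(w)\).

(c) Choose a nonzero \(w\in V\) with \(\min_Kw^Tx=0\). Then \(w^Tx>0\) on \(\operatorname{ri}K\). For small \(s>0\), the function \(w^Tx-s\) on \(K\) is represented by an element of \(W\). By Lemma A.1, \(w\) is thus a limit of vectors \(w_n\in W_0\).

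Every compact segment in \(\operatorname{ri}K\) lies in \(K_+(w_n)\) for large \(n\). Let \((\alpha,\beta)\) be a limit point of the unit vectors given by (b) for the \(w_n\). Then \(\alpha F+\beta G\) is affine on \(\operatorname{ri}K\), and by continuity on \(K\). \(\square\)

**Lemma A.3.** *If \(\dim K=1\), then \(F\) and \(G\) are dependent on \(K\).*

**Proof.** Identify \(K\) affinely with \([0,1]\). Then \(\mu\) is nonatomic and has full support. Let \(p\in(0,1)\) be its mean, and let \(L(t)\) and \(U(t)\) be its conditional means on \([0,t]\) and \([t,1]\). These extend to increasing homeomorphisms
\[
L:[0,1]\to[0,p],\qquad U:[0,1]\to[p,1],
\]
with \(L(t)<t\) for \(t>0\) and \(U(t)>t\) for \(t<1\).

Subtract affine functions so that \(F\) and \(G\) vanish at \(0\) and \(1\), and put \(T=F+G\). On any interval where \(T\) is affine, so are \(F\) and \(G\). We may thus assume that \(T\) is not affine. Define
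\[
n_0=\max\{t:T\text{ is affine on }[0,t]\},\qquad n_1=\min\{t:T\text{ is affine on }[t,1]\},
\]
so that \(n_0\le n_1\). If \(n_0=n_1\), then \(F\) and \(G\) are multiples of the same piecewise affine function, and we are done. Assume that \(n_0<n_1\).

The reflection \(y\mapsto1-y\) exchanges the roles of \(L\) and \(U\), and of \(n_0\) and \(n_1\). Each statement below therefore has a *mirror* statement.

*Step 1: two identities.* For a function \(\varphi\) with \(\varphi(0)=0\), write \(\hat\varphi(y)=\varphi(y)/y\). At a point \(y\) of differentiability, direct computation gives
\[
\hat\varphi'(y)=\frac{D_\varphi(0,y)}{y^2},\qquad
\hat\varphi(t)-\hat\varphi(y)=\frac{D_\varphi(t,y)}t+\Big(\frac1y-\frac1t\Big)D_\varphi(0,y). \tag{4}
\]
Thus \(\hat T\) is constant on \((0,n_0]\) and strictly increasing on \((n_0,1]\). Consequently,
\[
J(t)=\hat T(t)-\hat T(L(t))
\]
is zero for \(0<t\le n_0\) and positive for \(t>n_0\).

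For all but countably many \(t\in(0,1)\), both \(F\) and \(G\) are differentiable at \(L(t)\) and \(U(t)\). For such \(t\), Proposition 3.1 gives \(\lambda(t)\in[0,1]\) with \(D_F=\lambda(t)D_T\) at the four pairs
\[
(0,L(t)),\quad (t,L(t)),\quad (t,U(t)),\quad (1,U(t)).
\]
By (4),
\[
\hat F(t)-\hat F(L(t))=\lambda(t)J(t),\qquad \hat F'(L(t))=\lambda(t)\hat T'(L(t)). \tag{5}
\]
The first equation shows that, for \(t>n_0\), \(\lambda\) agrees with a function continuous on \((n_0,1]\). Its mirror gives a function continuous on \([0,n_1)\). The two functions agree on a dense subset of \((n_0,n_1)\), so \(\lambda\) extends continuously to \([0,1]\).

Put
\[
\Lambda=\max\lambda,\qquad \delta=\Lambda-\lambda\ge0,\qquad h=F-\Lambda T,\qquad g=\hat h.
\]
The set \(S=\{t:\delta(t)=0\}\) is nonempty. It suffices to prove that \(h=0\). Since \(g\) and \(\hat T\) are locally Lipschitz on \((0,1)\), the equations (5) yield
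\[
g(L(t))-g(t)=\delta(t)J(t)\qquad(0<t\le1), \tag{6}
\]
\[
g(y)-g(y')=\int_y^{y'}\delta\circ L^{-1}\,d\hat T\qquad(0<y\le y'\le p). \tag{7}
\]
By (7), \(g\) is nonincreasing on \((0,p]\). By (6), \(g(p)=\delta(1)J(1)\ge0\). Together with the mirror of (7), this gives
\[
h(y)\ge h(p)\min\Big\{\frac yp,\frac{1-y}{1-p}\Big\}\ge0\qquad(0\le y\le1). \tag{8}
\]

*Step 2: if \(t\in S\), \(0<r<t\), and \(g\ge g(t)\) on \([r,t]\), then \(g\) is constant on \([r,t]\).* The function \(M=\hat T\circ L\) is continuous and nondecreasing. For \(s\in[r,t]\), equations (6) and (7) give
\[
\delta(s)J(s)+\big(g(s)-g(t)\big)=\int_s^t\delta\,dM. \tag{9}
\]
Both terms on the left are nonnegative. On any interval \([r',t]\subset[r,t]\) with \(r'>n_0\), we have \(J\ge c\) for some \(c>0\). There \(\delta(s)\le c^{-1}\int_s^t\delta\,dM\). Iterating, as in Gronwall's inequality, gives
\[
\delta(s)\le \frac{(M(t)-M(s))^n}{c^n\,n!}\longrightarrow0 .
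\]
So \(\delta=0\) on \([r,t]\cap(n_0,1]\). Since \(M\) is constant on \((0,n_0]\), the right side of (9) vanishes for all \(s\in[r,t]\). This proves the claim.

For the rest of the proof, suppose for contradiction that \(h\not\equiv0\).

*Step 3: \(h>0\) on \((0,1)\), and \(S\subset[n_0,n_1]\cap(0,1)\).* By (8), \(g\ge0=g(1)\). If \(1\in S\), Step 2 would give \(h=0\). Thus \(\delta(1)>0\), so \(h(p)>0\), and (8) shows that \(h>0\) on \((0,1)\).

On \([n_1,1]\) the function \(h\) is affine, so \(g(y)\) is a positive multiple of \((1-y)/y\). This is strictly decreasing, so Step 2 excludes every \(t>n_1\) from \(S\). The mirror argument excludes \(0\) and every \(t<n_0\).

*Step 4: propagation of \(S\).* Let \(\kappa_0=\lim_{y\downarrow0}h(y)/y\) and \(\kappa_1=\lim_{y\uparrow1}h(y)/(1-y)\). Both limits exist in \((0,\infty]\) by monotonicity. We claim that \(p\notin S\), and that
\[
t\in S,\ t<p\quad\Longrightarrow\quad h(t)=\kappa_0t\ \text{ and }\ L^{-1}(t)\in S, \tag{10}
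\]
\[
t\in S,\ t>p\quad\Longrightarrow\quad h(t)=\kappa_1(1-t)\ \text{ and }\ U^{-1}(t)\in S. \tag{11}
\]
Let \(t\in S\) with \(t\le p\). Since \(g\) is nonincreasing on \((0,p]\), Step 2 shows that \(g=\kappa_0\) on \((0,t]\). We consider two cases.

- Suppose that \(t>n_0\). By (7), the continuous nonnegative function \(\delta\circ L^{-1}\) vanishes on \((n_0,t]\). Hence \(L^{-1}(t)\in S\).
- Suppose that \(t=n_0<p\). For \(s\in(n_0,p]\), equations (6) and (7) give \(\delta(s)=J(s)^{-1}\int_{L(s)}^s\delta\circ L^{-1}\,d\hat T\). This is an average of values of \(\delta\circ L^{-1}\) on \([n_0,s]\). Letting \(s\downarrow n_0\) gives \(\delta(L^{-1}(t))=\delta(t)=0\).

This proves (10), and (11) is its mirror. If \(p\in S\) and \(p>n_0\), the first case gives \(1=L^{-1}(p)\in S\), contrary to Step 3. If \(p\in S\) and \(p=n_0\), then \(p<n_1\), and the mirror of the first case gives \(0\in S\), again contrary to Step 3. So \(p\notin S\).

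*Step 5: the contradiction.* By symmetry, we may assume that some \(t_0\in S\) is smaller than \(p\). As long as \(t_j<p\), put \(t_{j+1}=L^{-1}(t_j)>t_j\). By (10) and (6), all these points lie in \(S\) and satisfy \(g(t_j)=\kappa_0\). The sequence cannot remain below \(p\), because its limit would be a positive fixed point of \(L\). We thus reach \(t'\in S\) with \(t'>p\) and \(h(t')=\kappa_0t'\). By (11),
\[
\kappa_0t'=\kappa_1(1-t'),
\]
and both constants are finite.

The mirror iteration, started at \(t'\), reaches \(t''\in S\) with \(t''<p\) and \(\kappa_0t''=\kappa_1(1-t'')\). But the equation \(\kappa_0y=\kappa_1(1-y)\) has only one solution. This contradiction shows that \(h=0\). \(\square\)

**Proof of Theorem 4.1.** Assume (i). By Lemmas A.2 and A.3, \(\alpha F+\beta G\) is affine on \(K\) for some \((\alpha,\beta)\ne0\). Both coefficients are nonzero because the losses are informative. Hence \(F-aG\) is affine for some \(a\neq0\). If \(a<0\), then \(F\) would be both convex and concave, so \(a>0\). This is (ii).

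Assume (ii). For any distribution with posteriors in \(K\), all cell vectors lie in \(C\). Then (1) gives \(I_\Phi=aI_\Psi\), which proves (iii). Finally, (iii) clearly implies (i). \(\square\)

For Theorem 4.2 we use the following result.

**Lemma A.4** (Kalton and Roberts [KR83, Theorem 4.1]). *Let \(H\) be a real function on an algebra of sets, with \(H(\emptyset)=0\). Suppose that \(|H(A\cup B)-H(A)-H(B)|\le\gamma\) for all disjoint \(A,B\). Then there is a finitely additive real set function \(\nu\) with \(|H(A)-\nu(A)|\le45\gamma\) for all \(A\).*

In the next proof, calibrating against mixtures with a useless experiment is the usual device of expected utility theory. The final Hahn–Banach step is the standard way of passing approximation by linear maps to a quotient space; compare [KR83].

**Proof of Theorem 4.2.** For \(a\ge0\) and three-level quantizers \(q,q'\), equation (1) gives
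\[
R_\Phi(q)-R_\Phi(q')\le a\big(R_\Psi(q)-R_\Psi(q')\big)+6e(a,b).
\]
This proves the lower bound.

For the upper bound, subtract from \(G\) a subgradient at \(\pi\in\operatorname{ri}C\). We may then assume that \(G\ge0\) on \(C\) and \(G(\pi)=0\). By compactness of \(Z(\mu)\), some two-level quantizer \(q^*\) maximizes \(I_\Psi\) among two-level quantizers. Let its cell vectors be \(u^*\) and \(\pi-u^*\), and put \(I^*=I_\Psi(q^*)\). Note that \(G(u(A))\le I^*\) for every \(A\). Define \(a=I_\Phi(q^*)/I^*\) if \(I^*>0\), and \(a=0\) otherwise. Put \(h=F-aG\).

*Step 1: calibration.* For \(s\in[0,1]\), Lyapunov's theorem gives a quantizer \(q_s\) with cell vectors
\[
su^*,\qquad s(\pi-u^*),\qquad(1-s)\pi .
\]
For either loss, its information is \(s\) times that of \(q^*\). Let \(q\) be a three-level quantizer with \(I_\Psi(q)\le I^*\). Take \(s=I_\Psi(q)/I^*\), or \(s=0\) if \(I^*=0\). Then \(q\) and \(q_s\) have the same \(\Psi\)-risk, so
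\[
|I_\Phi(q)-aI_\Psi(q)|=|I_\Phi(q)-I_\Phi(q_s)|\le\varepsilon. \tag{12}
\]

*Step 2: near additivity.* Let \(A\) and \(B\) be disjoint, with cell vectors \(u\) and \(v\). Consider a quantizer with cell vectors \(u/3\), \(v/3\) and \(\pi-(u+v)/3\). The last vector equals \(\frac13(\pi-u-v)+\frac23\pi\), so the \(\Psi\)-information is at most
\[
\tfrac13\big(G(u)+G(v)+G(\pi-u-v)\big)\le I^*.
\]
Hence (12) applies to this quantizer, and also to the one obtained by merging its first two cells. Subtracting the two estimates and multiplying by 3 gives
\[
|h(u)+h(v)-h(u+v)|\le6\varepsilon.
\]
By Lemma A.4, there is a finitely additive \(\nu\) such that
\[
|h(u(A))-\nu(A)|\le\omega:=270\varepsilon\qquad\text{for all }A. \tag{13}
\]

*Step 3: from \(\nu\) to a linear function.* For a simple function \(\xi\) of \(X\), write \(u(\xi)=\mathbb E[\xi(X)\eta(X)]\) and \(\nu(\xi)=\int\xi\,d\nu\). We claim that
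\[
|h(u(\xi))-\nu(\xi)|\le\omega\qquad\text{whenever }0\le\xi\le1. \tag{14}
\]
Suppose first that \(\xi=j/N\) on \(B_j\), where \(B_0,\dots,B_N\) partition the sample space. Divide each \(B_j\) into \(N\) parts with equal cell vectors. For \(1\le i\le N\), form \(A_i\) by taking from each \(B_j\) the \(j\) cyclically consecutive parts that start with the \(i\)-th. Then \(u(A_i)=u(\xi)\) and \(\xi=N^{-1}\sum_i1_{A_i}\). Averaging (13) over \(i\) proves (14) in this case. The general case follows by continuity in the finitely many values of \(\xi\).

If \(u(\xi)=0\) and \(|\xi|\le1\), then \(u(\xi_+)=u(\xi_-)\), and (14) gives \(|\nu(\xi)|\le2\omega\). By the Hahn–Banach theorem, the restriction of \(\nu\) to the kernel of \(u\) extends to a linear functional \(\nu'\) on all simple functions, with \(|\nu'(\xi)|\le2\omega\sup|\xi|\). The difference \(\nu-\nu'\) vanishes on that kernel, so it equals \(b^Tu(\cdot)\) for some \(b\in\mathbb R^k\). Together with (13), this gives \(e(a,b)\le3\omega=810\varepsilon\). \(\square\)

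**Proof of Proposition 5.2.** If (3) holds, then \(\psi(u)+\psi(\pi-u)=\psi(\pi)\). Hence \(I_\Phi=aI_\Psi\) on two-level quantizers.

Conversely, suppose that the orderings agree. Since \(\pi\in\operatorname{ri}C\), the one-sided directional derivative \(F'(\pi;\cdot)\) is finite and continuous on \(V\). For \(x\in\operatorname{ri}K\) and small \(s>0\), Lemma 2.1(a) gives a quantizer with cell vectors \(sx\) and \(\pi-sx\). Its \(\Phi\)-information is \(sE_F(x)+o(s)\), where
\[
E_F(x)=F(x)+F'(\pi;-x)\ge0 .
\]
The comparison at the end of the proof of Proposition 3.1 shows that the vectors \((E_F(x),E_G(x))\) lie on one line through the origin. By continuity and homogeneity, this holds for all \(x\in C\).

Suppose that \(E_F=0\) on \(C\). Any subgradient \(\ell\) of \(F\) at \(\pi\) then satisfies
\[
F(x)=-F'(\pi;-x)\le\ell^Tx\le F(x),
\]
so \(F\) is linear on \(C\). All two-level quantizers then have zero information for both losses, and \(E_G=0\). The same argument applies with the losses exchanged. In every case, therefore, \(E_F=aE_G\) for some \(a>0\).

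Put \(h=F-aG\) and \(\psi(v)=-h'(\pi;-v)\). Then \(h=\psi\) on \(C\), and \(\psi\) is positively homogeneous. Homogeneity of \(h\) gives \(h'(\pi;v+s\pi)=h'(\pi;v)+sh(\pi)\), which yields the second identity in (3). Since \(h=\psi\) near \(\pi\), that identity gives \(h'(\pi;v)=\psi(v)\). Hence \(\psi(-v)=-\psi(v)\), and (3) follows.

If \(F\) and \(G\) are differentiable at \(\pi\), then \(\psi=h'(\pi;\cdot)\) is linear. If \(V\) is spanned by \(\pi\) and one vector \(v\), then (3) gives \(\psi(s\pi+tv)=s\psi(\pi)+t\psi(v)\), so \(\psi\) is again linear. \(\square\)

## References

[BMDG05] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[DKR18] J. Duchi, K. Khosravi and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 46(6B):3246–3275, 2018.

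[KR83] N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the American Mathematical Society*, 278:803–816, 1983.

[LLW04] Y. Lee, Y. Lin and G. Wahba. Multicategory support vector machines. *Journal of the American Statistical Association*, 99:67–81, 2004.

[Lya40] A. A. Lyapunov. Sur les fonctions-vecteurs complètement additives. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 4:465–478, 1940.

[NWJ09] X. Nguyen, M. J. Wainwright and M. I. Jordan. On surrogate loss functions and \(f\)-divergences. *Annals of Statistics*, 37(2):876–904, 2009.

[Rep] Report on generalized \(f\)-divergences and universally equivalent multi-class losses. Manuscript, available to us without title or author names.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Tsi93] J. N. Tsitsiklis. Extremal properties of likelihood-ratio quantizers. *IEEE Transactions on Communications*, 41(4):550–558, 1993.

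[Whi24] M. Whitmeyer. Can one hear the shape of a decision problem? arXiv:2403.06344, 2024.

[Zim19] D. Zimmermann. Asymmetric impurity functions, class weighting, and optimal splits for binary classification trees. arXiv:1904.12465, 2019.
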